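# Asymmetric circulant TSP at large odd orders: Three stripes and connectivity guarantee a tour

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every connected circulant graph on at least three vertices is Hamiltonian, and the known solutions of the bottleneck and two-class circulant TSP rest on this fact. Its directed analogue is false. Locke and Witte found counterexamples with three stripes, all of even order, and asked whether any have odd order. We show that at most finitely many do: for all sufficiently large odd $n$, every connected circulant digraph on $n$ vertices with at least three stripes is Hamiltonian. With Rankin's two-stripe criterion, this characterizes Hamiltonicity at these orders. It also gives explicit optimal values for the asymmetric two-class and bottleneck circulant TSP at these orders.

**Keywords:** Traveling Salesman Problem; Circulant digraph; Hamiltonian cycle

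## 1. Introduction and asymmetric circulant TSP

An instance of the asymmetric circulant Traveling Salesman Problem (TSP) has vertex set $\mathbb Z_n$ and costs $c_1,\dots,c_{n-1}$. Traveling from $x$ to $x+s$ costs $c_s$, and the goal is a directed Hamiltonian cycle of minimum cost. The arcs $(x,x+s)$ form the *stripe* of length $s$. For $S\subseteq\mathbb Z_n\setminus\{0\}$, let $D\langle S\rangle$ be the digraph consisting of the stripes with lengths in $S$. It is connected exactly when $\gcd(n,S)=1$.

Such instances go back to Garfinkel's work on wallpaper waste [4]. Most later progress concerns the symmetric case $c_s=c_{n-s}$. Burkard and Sandholzer [2] solved its bottleneck version, and Gutekunst, Jin, and Williamson [7] solved its two-stripe version. Beal, Bouabida, Gutekunst, and Rustad [1] solved it when $n$ is the square of an odd prime. They also solved the *two-class* problem, in which all costs are 1 or 2. If $g$ is the greatest common divisor of $n$ and the cheap lengths, the optimal value is $n$ when $g=1$ and $n+g$ otherwise.

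The bottleneck and two-class results depend on the Hamiltonicity of connected circulant graphs, which fails for digraphs. Rankin [11] characterized the Hamiltonian circulant digraphs with two stripes, and Yang, Burkard, Çela, and Woeginger [12] solved the corresponding TSP. For three or more stripes, Curran and Witte [3] gave a sufficient condition covering products of directed cycles. Morris, Morris, and Webb [10] settled the family $S=\{2,3,c\}$.

Locke and Witte [9] constructed two infinite families of connected non-Hamiltonian circulant digraphs with three stripes, all of even order. They asked whether there are examples of odd order, or with more stripes. We answer the odd-order question apart from finitely many possible exceptions.

**Theorem 1.1.** *There is an absolute constant $n_0$ with the following property. If $n\ge n_0$ is odd, $S\subseteq\mathbb Z_n\setminus\{0\}$, $|S|\ge3$, and $\gcd(n,S)=1$, then $D\langle S\rangle$ is Hamiltonian.*

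Neither the parity hypothesis nor the bound $|S|\ge 3$ can be dropped. For $n=12k$, the set $\{6k,6k+2,6k+3\}$ admits no tour [9]. For $n=3p$ with $p\ge5$ prime, neither does $\{3,p\}$, by Rankin's criterion. We do not compute $n_0$, and we make no claim about even orders or odd orders below $n_0$.

The proof is organized by the short integer relations among the lengths in $S$.

- In Section 3, we construct tours directly for four families of triples.
- In Sections 4 and 5, we handle sets with few short relations. A character of $\mathbb Z_n$ gives a cover by disjoint cycles, which we merge using three-arc exchanges.
- In Section 6, we handle sets with many short relations. The digraph then resembles a long tube, and we show how to permute the paths running along it.
- In Section 7, we finish the proof and solve the asymmetric two-class and bottleneck problems for large odd $n$.

Section 2 collects the background and the merging lemma.

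## 2. Preliminaries: circulant digraphs and cycle covers

Throughout, $n$ is odd and $G=\mathbb Z_n$. Angle brackets without a $D$ denote the generated subgroup. The two-stripe case is classical.

**Proposition 2.1** (Rankin [11]; see [9, Theorem 1.2]). *A connected digraph $D\langle\{a,b\}\rangle$ with $a\neq b$ is Hamiltonian if and only if there are integers $i,j\ge0$ with $i+j=\gcd(ia+jb,n)=\gcd(a-b,n)$.*

Hamiltonian *paths* always exist (see [6]). Suppose that $s_1,\dots,s_p$ generate a finite abelian group, and let $m_i$ be the index of $\langle s_1,\dots,s_{i-1}\rangle$ in $\langle s_1,\dots,s_i\rangle$. Starting with the empty word $P_0$, set
$$P_i=(P_{i-1}s_i)^{m_i-1}P_{i-1}.$$
The steps of $P_p$ trace a Hamiltonian path, which we call the *greedy path*.

**Definition 2.2.** A **cycle cover** is a permutation $\pi$ of $G$ with $\pi(x)-x\in S$ for all $x$. If $\pi(x)=x+s$, then $x$ **travels by** $s$. A **switch** is a set of three arcs of $\pi$ whose heads can be cyclically reassigned to their tails, using arcs of $D\langle S\rangle$. The original and reassigned arcs are its two **settings**.

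Because $n$ is odd, translations are even permutations, and a cycle cover is even exactly when it has an odd number of cycles. Changing a setting preserves parity. Locke and Witte [9, Lemmas 2.2 and 4.5] used these exchanges for parity arguments and for merging three cycles. The next lemma chains them together.

**Lemma 2.3.** *Let $\pi$ be an even cycle cover with an ordered list of switches having disjoint sets of tails. Suppose that:*

1. *every cycle contains a tail of a listed switch;*
2. *every switch except the last has two heads such that, starting at either head, the first listed tail encountered belongs to a later switch.*

*Then some choice of settings gives a Hamiltonian cycle.*

**Proof.** We set the switches in order, maintaining that every cycle meets an unset switch.

Consider the next switch. Following the current cover from each of its heads to the next of its heads defines a permutation of three objects. The two settings give distinct permutations of the same parity. If they are even, one is a 3-cycle, and we choose it. If they are odd, they are distinct transpositions, and we choose one that does not transpose the two heads in condition 2.

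In both cases, every cycle through this switch contains one of those two heads, and hence meets a later switch. The other cycles are unchanged.

At the last switch, every cycle passes through it. The number of cycles is odd, so it is one or three. In the latter case, changing the setting merges them. □

For Theorem 1.1, we may assume that no single element of $S$ generates $G$. By passing to a subset, we may also assume that $S$ is a generating triple, or a minimal generating set with at least four elements. We call such a set *reduced*. If $S$ is a minimal generating set, each $s\in S$ has its own odd prime $p_s$ that divides $n$ and every element of $S$ except $s$.

A *relation* is a vector $\lambda\in\mathbb Z^S$ with $\sum_s\lambda_ss=0$ in $G$. It is *short* if its Euclidean norm is at most $10^7$. A reduced set is **wide** if its short relations span a space of dimension at most $|S|-2$, and **narrow** otherwise. A nonzero lattice vector is *primitive* if it is not a proper multiple of another vector of that lattice.

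## 3. Four special triples

Call a triple *special* if, under some naming $a,b,c$ of its elements, one of the following holds:
$$b=-a,\qquad a+b=2c,\qquad c=a+b,\qquad a+b+c=0.$$

**Proposition 3.1.** *For all sufficiently large odd $n$, every reduced special triple gives a Hamiltonian digraph.*

**Proof.** *Case 1: $b=-a$.* Call the cosets of $\langle a\rangle$ columns. Their number $g$ is odd and at least 3, and each has at least three vertices.

Let two paths enter a column at $x$ and $x+a$, and follow $-a$ and $a$ respectively. For any $x'\ne x$ in the column, they can cover it and end at $x'+a$ and $x'$ respectively. Both then move to the next column by $c$. Choose the exits so that, after $g$ columns, the paths return to their initial pair of vertices. Each column exchanges the two paths. Since $g$ is odd, they form one cycle.

*Case 2: $a+b=2c$.* Let $\delta=a-c$, and begin with every vertex traveling by $c$. The cycles are $i\delta+\langle c\rangle$ for $0\le i<\gcd(n,c)$. Letting $x$ travel by $a$ and $x+\delta$ by $b$ exchanges their successors. One such exchange between each two consecutive cycles, on disjoint pairs of vertices, gives a tour.

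*Case 3: $c=a+b$.* The lattice $\Lambda=\{(X,Y):Xa+Yb=0\}$ has index $n$ in $\mathbb Z^2$. Order by slope its primitive vectors with $X,Y\ge0$ and $X+Y<n$. There is one on each axis, since neither $a$ nor $b$ generates $G$.

Choose consecutive vectors $(X_1,Y_1)$ and $(X_2,Y_2)$ with $X_1\ge Y_1$ and $X_2\le Y_2$. Their triangle with the origin contains no other lattice point, so they form a basis. Their sum $(X,Y)$ is therefore primitive, and $X+Y\ge n$.

We claim that $X\le n$. Otherwise put $m=n-X_1$. Then $Y_1\le m-1$ and $m+1\le X_2\le(n-1)/2$, which gives the contradiction
$$n=X_1Y_2-X_2Y_1\ge X_2(X_1-Y_1)\ge(m+1)(n-2m+1)>n.$$
Symmetrically, $Y\le n$.

There is a homomorphism $\chi:G\to\mathbb R/\mathbb Z$ with $\chi(a)=Y/n$ and $\chi(b)=-X/n$. Let $x$ travel by $a$, $c$, or $b$ according as $\chi(x)$ lies in
$$[0,1-Y/n),\qquad[1-Y/n,X/n),\qquad[X/n,1).$$
The real translations by $Y/n$, $(Y-X)/n$, and $-X/n$ carry these intervals to a partition of $[0,1)$. So this is a cycle cover.

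Count each $c$-step as both an $a$-step and a $b$-step. The real translations along a cycle sum to zero, so its step counts form a positive multiple of $(X,Y)$. The total counts over all cycles are $(X,Y)$. Hence there is only one cycle.

*Case 4: $a+b+c=0$.* Any two of the lengths generate $G$, so their greatest common divisors with $n$ are pairwise coprime odd numbers greater than 1. We may thus assume that $g=\gcd(n,a)\ge7$ and $m=n/g\ge15$. Call $ya+jb$ position $y$ of column $j$, and choose an integer $J$ with $g(b-a)=Ja$.

We use zig-zags similar to those of Gerace and Greco [5]. The word $(baacaa)^kb$ covers a *block* of $3k+1$ consecutive positions in two adjacent columns. It starts at the lowest position of the first column and ends at the highest position of the second.

Place $\omega\in\{1,3\}$ blocks between each two consecutive columns. Block $(i,j)$ occupies positions $[y_{ij}-3k_{ij},y_{ij}]$ of columns $j$ and $j+1$, where
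$$y_{i+\omega,j}=y_{ij}+m,\qquad y_{i,j+1}=y_{ij}-3k_{ij}-1.$$
Join the end of block $(i,j)$ to the start of block $(i+1,j+1)$ by zero or more $a$-steps. This covers the columns provided that
$$3(k_{i+1,j}+k_{i+1,j+1})<y_{i+1,j}-y_{ij}.\tag{1}$$
Put $K_i=\sum_{j=0}^{g-1}k_{ij}$. The pattern closes up if, for some integer $\varepsilon$,
$$y_{i0}+J-3K_i=y_{i+\varepsilon,0}\quad\text{for all }i.$$
It is then a single cycle when $\gcd(g+\varepsilon,\omega)=1$.

The integer $J$ may be changed by multiples of $m$. If it can be made divisible by 3, take $\omega=1$, $\varepsilon=0$, and $K=K_0=J/3\in[0,m)$.

Otherwise $3\mid m$ and $3\nmid J$. Take $\omega=3$, and choose $\varepsilon=\pm1$ with $3\nmid g+\varepsilon$. Let the gaps between the $y_{i0}$ be $d,d,m-2d$, where $d\equiv\varepsilon J\pmod3$ and $|d-m/3|\le1$. Each gap is at least $\max\{4,m/3-2\}$. For a suitable $J$, the required $K_i$ all lie in $\{K,K+1\}$, with $0\le K<m/3$.

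In either case, let $\gamma$ be the smallest gap and put $\kappa=\lfloor(\gamma-1)/3\rfloor$. Then $\kappa\ge1$ and $K\le3\kappa+4$. Choose nonnegative integers $k_j$ with sum $K$, and put $k_{ij}=k_j$, adding $K_i-K$ when $j=0$. The gaps at every $j$ are then a permutation of the initial gaps.

If $g\ge19$, we satisfy (1) by using only $j=2,4,\dots,14$, with $k_j\le\kappa$. If $g<19$, then $\kappa\ge22$ for large $n$. We then satisfy (1) by taking every $k_j\le\lfloor(\kappa-1)/2\rfloor$, which is possible because $g\ge7$. □

## 4. Cycle covers from characters

Fix distinct $a,b\in S$, and put $t=b-a$. Let $H$ be a subgroup containing $a$ and $b$. Let $\chi:G\to\mathbb R/\mathbb Z$ be a homomorphism (a *character*) with
$$\chi(a)=-\mu,\qquad\chi(b)=\beta,\qquad\tau:=\mu+\beta,$$
where $\mu,\beta>0$ are real numbers.

**Definition 4.1.** An **interval system** consists of steps $s_1,\dots,s_r\in S$ with sum in $H$, and intervals $I_j=[z_j-\ell_j,z_j)$ of $\mathbb R/\mathbb Z$. Indices are taken modulo $r$, and $I_j$ is assigned to the coset $K_j=s_1+\dots+s_{j-1}+H$. We require that:

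1. $z_{j+1}-\ell_{j+1}=z_j+\chi(s_j-a)$;
2. $\tau\le\ell_j\le1-2\tau$, and the extended intervals $[z_j-\ell_j,z_j+2\tau)$ assigned to any one coset are disjoint;
3. either $H=\langle a,b\rangle$ and every coset of $H$ is some $K_j$, or $r=1$ and $H=G=\langle a,b,s_1\rangle$.

Put
$$B_j=\{x\in K_j:\chi(x)\in I_j\},\qquad C_j=\{x\in K_j:\chi(x)\in[z_j,z_j+\tau)\}.$$
Define $\pi$ by letting $B_j$ travel by $b$, $C_j$ by $s_j$, and all other vertices by $a$. In terms of $\chi$, paths move up through each $I_j$ and down through the space between intervals, until they reach some $C_j$ and jump.

**Lemma 4.2.** *The map $\pi$ is a cycle cover. The numbers $T=|H|\tau$ and $U=|H|\sum_j\ell_j$ are integers, and $\pi$ has sign $(-1)^{T(U+r+1)}$.*

**Proof.** Let $\rho(x)=\pi(x)-a$. This map moves $B_j$ up by $\tau$, and maps $C_{j-1}$ onto the vacated initial part of $B_j$. It fixes every vertex outside the sets $B_j\cup C_j$. Thus $\rho$ and $\pi$ are permutations, and they have the same sign.

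Put $\ell=\sum_j\ell_j$ and $J=\sum_j(s_j-a)$. The group
$$\widehat H=\{(x,y)\in H\times\mathbb R:\chi(x)=y\bmod1\}$$
contains $(t,\tau)$ and, by condition 1, $(-J,\ell)$. Hence $T$ and $U$ are integers, and $|C_j|=T$.

Translating each $B_j$ by $-\sum_{i<j}(s_i-a)$ lays the intervals end to end. This identifies $\bigcup_jB_j$ with $\widehat H/\langle(-J,\ell)\rangle$, a group of order $U$. The first-return map of $\rho$ on this set becomes addition of $(t,\tau)$. So the number of nontrivial cycles of $\rho$ is the index of $\langle(t,\tau),(-J,\ell)\rangle$ in $\widehat H$.

The homomorphism $(x,y)\mapsto|H|y$ from $\widehat H$ to $\mathbb Z$ has kernel and cokernel of odd order. That index is therefore even exactly when $T$ and $U$ are both even, so it has the parity of $T+U+TU$. Since $\rho$ moves $U+rT$ vertices, the sign formula follows. □

Each $x\in C_j$ gives a switch. Writing $s=s_j$, its two settings are as follows.

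| Tail | Head in $\pi$ | Alternative head |
|---|---|---|
| $x$ | $x+s$ | $x+b$ |
| $x+t$ | $x+b$ | $x+s+t$ |
| $x^*:=x+s-a$ | $x+s+t$ | $x+s$ |

By condition 2, different switches have disjoint tails. We identify each switch with its vertex $x$.

Say that $x$ has *type A* if $\chi(x)\in[z_j,z_j+\mu)$, and *type B* otherwise. Define $x^+=x+b$ for type A and $x^+=x+a$ for type B. This permutes $C_j$, and we call its orbits *rings*.

The table shows that two heads of switch $x$ are tails of switch $x^+$. The remaining head is the *exit* of $x$. It is $x+s$ for type A and $x+s+t$ for type B. For both types, one setting sends $x^*$ to $(x^+)^*$, and the other sends $x^*$ to the exit.

**Lemma 4.3.** *Suppose that $\pi$ is even and one of the following holds:*

*(a) the cosets $K_j$ are distinct and $C_1$ is a single ring;*

*(b) $2/3\le\mu/\beta\le3/2$ and every ring has at least 400 elements.*

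*Then $D\langle S\rangle$ is Hamiltonian.*

**Proof.** Every cycle of $\pi$ reaches some $C_j$. Under (a), it then visits $C_{j+1},C_{j+2},\dots$, and so meets $C_1$. Apply Lemma 2.3 to the switches of $C_1$ in ring order.

Now assume (b). We first describe how the rings are connected. We then fix the settings of a few switches so that Lemma 2.3 applies to the others.

*Step 1: exits.* Let $\psi(x)$ be the first switch encountered from the exit of $x$.

A type B exit is followed by $b$-steps until it reaches a vertex $y$ in the first $\beta$ of some $C_j$. Then $y=(y-a)^+$, and $y-a$ has type B. A type A exit is followed by $a$-steps until it reaches a tail $y+t$, with $y$ in the last $\mu$ of some $C_j$. Then $y=(y-b)^+$, and $y-b$ has type A.

Thus $\psi$ permutes the switches, and
$$\text{the ring predecessor of }\psi(x)\text{ has the same type as }x.\tag{2}$$

*Step 2: connectivity.* In each coset of $H$, cut the circle at the left endpoints of its intervals. Any vertex $y$ can be moved into a unique $C_j$ by steps $\pm t$ without crossing a cut. Let $R(y)$ be the ring reached. A step by $a$, $b$, or $t$ that crosses no cut preserves $R(y)$.

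For $x\in C_j$, the vertices $x^*$ and $x^*-t$ lie just above and just below the cut at $I_{j+1}$. Moving either of them as above defines a bijection from $C_j$ to some $C_{j'}$ that commutes with $x\mapsto x^+$. Consequently
$$\mathsf B(R(x))=R(x^*),\qquad\mathsf A(R(x))=R(x^*-t)$$
define permutations of the rings. The type A exits of a ring lead to its image under $\mathsf A$, and the type B exits lead to its image under $\mathsf B$.

Consider the digraph on rings defined by $\mathsf A$ and $\mathsf B$. The weak component of $R(y)$ is unchanged by every step $a$ or $t$, since the rings on the two sides of a cut are $\mathsf A$- and $\mathsf B$-images of a common ring. It is therefore constant on cosets of $\langle a,b\rangle$. It is also the same for $x\in C_j$ and $x+s_j-a$, and $C_j$ meets every coset of $\langle a,b\rangle$ inside $K_j$.

By condition 3, the digraph is weakly connected. It is a union of two permutations, so it is strongly connected. Choose a spanning tree directed toward a root ring.

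*Step 3: fixing a few switches.* Call $x$ *good* if $x^+$ or $x^{++}$ has the same type as $x$. Any five consecutive switches include a good switch of each type. To see this, assume by symmetry that $\mu\le\beta$. Type A never occurs twice in a row, so every type B switch is good. A type A switch at offset $\theta\in[0,\mu)$ is good if $\theta<2\mu-\beta$. Otherwise, the offset three steps later is
$$\theta+\beta-2\mu\in[0,\beta-\mu)\subseteq[0,2\mu-\beta).$$
So each ring has at least 80 good switches of each type.

In every nonroot ring, choose a good switch $x$ whose exit leads to the parent ring. We require that no $\psi$-arc join the triples $\{x,x^+,x^{++}\}$ chosen in different rings. These choices can be made greedily. A ring has at most four neighboring rings, whose triples are $\psi$-adjacent to at most 24 switches. These exclude at most 72 choices of $x$.

Let $y\in\{x^+,x^{++}\}$ be the next switch of the same type as $x$. *Freeze* the one or two switches from $x^+$ through $y$, setting them so that the path from $(x^+)^*$ leaves through the exit of $y$. Two heads of $x$ now lead to the unfrozen switches $\psi(x)$ and $\psi(y)$ in the parent ring.

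Every cycle still meets an unfrozen switch. Indeed, a cycle meeting only frozen switches must use an exit. It cannot use the exit of a switch $y$ as above. So it uses the exit of some $x^+$ with $y=x^{++}$, and next reaches a frozen switch in the same ring. That switch is not $y$, all of whose heads lead to unfrozen switches. By (2), it is not $x^+$ either, since $x$ and $x^+$ have different types. This is a contradiction.

Order the rings with children before parents. In each nonroot ring, list the unfrozen switches from $y^+$ to $x$. List the root ring in ring order. Lemma 2.3 now applies. □

## 5. Wide instances

To find suitable characters, we use Håstad's quantitative form of Khintchine's transference theorem. We write $\Lambda^*$ for the dual of a lattice $\Lambda$.

**Proposition 5.1** (Håstad [8]). *For a full-rank lattice $\Lambda\subset\mathbb R^d$ and $\theta\in\mathbb R^d$, some nonzero $\lambda\in\Lambda$ satisfies*
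$$\operatorname{dist}(\theta,\Lambda^*)\le(6d^2+1)\operatorname{dist}(\lambda\cdot\theta,\mathbb Z)/\|\lambda\|.$$

Let $\Lambda$ be the relation lattice of two or three elements of $G$. Then $\Lambda^*$ consists of the real lifts of the values that characters take on those elements. Applying Proposition 5.1 to $(\theta-\theta_0)/2$ gives
$$\lambda\cdot(\theta-\theta_0)\in2\mathbb Z\text{ for all short }\lambda\in\Lambda\quad\Longrightarrow\quad\operatorname{dist}(\theta,\theta_0+2\Lambda^*)<10^{-5}.\tag{3}$$

**Proposition 5.2.** *If $n$ is odd and $S$ is a wide reduced set other than a special triple, then $D\langle S\rangle$ is Hamiltonian.*

**Proof.** We will choose $a,b\in S$ with no nonzero short relation between them, and a character with $\mu$ and $\beta$ within $10^{-5}$ of $10^{-4}$. A ring with $m$ elements gives a relation $ia+jb=0$ with $i,j\ge0$ and $i+j=m$. Hence condition (b) of Lemma 4.3 will hold. It remains to construct an interval system with $\pi$ even.

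*Triples.* The short relations lie on a line. If there is a nonzero one, let $\lambda$ generate all relations on that line, and name the lengths so that $|\lambda_c|$ is largest. Since $S$ is not special, $|\lambda_c|\ge2$. Since $n$ is odd, $\lambda$ has an odd entry. If there is no nonzero short relation, name the lengths arbitrarily.

Apply (3) to $\theta=(-10^{-4},10^{-4},\gamma)$, with the following choices.

- If there is no nonzero short relation, take $\theta_0=0$ and $\gamma=-1/2$.
- If $|\lambda_c|\ge3$, take $\theta_0=0$ and choose $\gamma\in[-5/6,-1/6]$ with $\lambda\cdot\theta\in2\mathbb Z$.
- If $|\lambda_c|=2$, take $\theta_0\in\{(1,0,1),(0,1,0)\}$ with $\lambda\cdot\theta_0$ odd. Choose $\gamma$ within $2\cdot10^{-4}$ of $-1/2$ so that $\lambda\cdot\theta$ is an odd integer.

We obtain a point $(-\mu,\beta,\gamma')\in\theta_0+2\Lambda^*$. Use its character, with $H=G$, $r=1$, $s_1=c$, and $\ell_1=-\mu-\gamma'\in[0.16,0.84]$. The first and third entries of $\theta_0$ agree and $n\Lambda^*\subseteq\mathbb Z^3$, so $U=n\ell_1$ is even. By Lemma 4.2, $\pi$ is even.

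*Larger sets.* Choose $a,b$ whose coordinate vectors are independent modulo the span of the short relations, and put $H=\langle a,b\rangle$. Apply (3) to this pair with $\theta=(-10^{-4},10^{-4})$ and $\theta_0=0$. This gives a character with $T=|H|\tau$ even, so any interval system will do.

Let $d_1,\dots,d_p$, with $p\ge2$, be the other elements of $S$. Call the cosets of $\langle d_1\rangle$ in $G/H$ *rows*. By minimality, there are at least three rows, each with at least three elements. The greedy path in $G/H$ runs from $0$ to some $v$, one row at a time. Return to $0$ by the word $d_p^{y_p}\cdots d_1^{y_1}$, where $0\le y_i<m_i$ in the notation of Section 2. This closed walk supplies $s_1,\dots,s_r$.

The walk visits each element once or twice, and it visits $0$ and $v$ once. Every row other than the first has at most one twice-visited element. In the first row, the twice-visited elements form a final segment, traversed in the same order both times.

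Set $\ell_j=1/100$ for visits to twice-visited elements. Cut the walk into pieces at the once-visited elements. If $K_j$ is visited once, a choice of $z_j$ determines, by condition 1, the intervals of the following piece and the left endpoint of the next once-visited interval. Changing $z_j$ translates them all equally.

Choose $z_j$ at $v$ first, which places the return path. Choose the remaining values one at a time. A piece of the greedy path meets at most two rows. In each row, avoiding the return path's extended intervals excludes values of $z_j$ of measure at most $4/100$. This also holds in the first row, where the two sequences of intervals have constant offset.

The requirement $\tau\le\ell_i\le1-2\tau$ at the two ends of the piece excludes measure at most $6\tau$. The total excluded measure is less than 1, so a valid choice always exists. □

## 6. Narrow instances

**Proposition 6.1.** *For all sufficiently large odd $n$, every narrow reduced set other than a special triple gives a Hamiltonian digraph.*

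We cover the digraph by paths running in a common direction, and concatenate local changes that permute them. Morris, Morris, and Webb [10] used this idea, with four paths, for $S=\{2,3,c\}$.

### 6.1. Heights, planes, and layers

The size of a narrow set is bounded. Indeed, in a minimal generating set, $p_s$ divides the coefficient of $s$ in every relation. So at most one of the distinct primes $p_s$ exceeds $10^7$.

There are thus finitely many possible sets of short relations. If they have rank $|S|$, then $n$ is bounded. So assume that their rank is $|S|-1$.

Let $\Lambda_0$ consist of all relations in their rational span, and put $\Gamma=\mathbb Z^S/\Lambda_0$. There are finitely many possibilities for $(\Gamma,S)$, and we fix one. The group $\Gamma$ has a surjective *height* homomorphism $\eta:\Gamma\to\mathbb Z$ with finite kernel $F$. Moreover, $F$ embeds in $G$, and
$$G=\Gamma/\langle\nu\rangle,\qquad\eta(\nu)=N=n/|F|.$$
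It suffices to prove Hamiltonicity when $N$ is large in terms of $(\Gamma,S)$.

Suppose first that all lengths have the same height. Then $S-S$ generates $F$. For $N\ge|F|$, the sums of $N$ lengths cover $F$ in $G$. Choose a word of $N$ steps whose sum generates the cyclic group $F$. Repeating it $|F|$ times gives a tour.

Otherwise, let $a$ and $b$ have maximum and minimum height. Choose the sign of $\eta$ so that $\eta(a)\ge|\eta(b)|$. For a triple $\{a,b,c\}$, we can also arrange that
$$\eta(a)=-\eta(b)\quad\Longrightarrow\quad\eta(c)\ge0.\tag{4}$$

Put $t=b-a$, which has negative height. In $\Gamma$, call the cosets of $\langle t\rangle$ *lines*, those of $\langle a,b\rangle$ *planes*, and those of $L=\langle S-S\rangle$ *layers*. Let $M$ be the number of lines in a plane, $W$ the number of lines in a layer, and $e$ the number of layers. Every layer meets every plane, and there are $eW/M$ planes.

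Define $k$ by $Ma=-kt$. Then
$$(M-k)a+kb=0,\qquad q:=\frac kM=\frac{\eta(a)}{\eta(a)-\eta(b)}\ge\frac12.$$

We have $W\ge3$. For $|S|\ge4$, this holds because minimality gives at least three planes. For a triple, $W(c-a)=yt$ with $0\le y\le W$. As $F$ has odd order and the lengths are distinct, $W\le2$ would force $a+b=2c$.

If $|S|\ge4$, or if $a$ and $b$ generate $G$, then
$$k\text{ and }M-k\text{ are divisible, respectively, by two distinct odd primes.}\tag{5}$$
In the first case, use $p_b$ and $p_a$. In the second, use primes dividing $\gcd(n,a)$ and $\gcd(n,b)$.

### 6.2. States and moves

A *state* $X$ is a set of lines containing one line from each layer. We picture a *walker* on each of these lines. The cover of $\Gamma$ associated with $X$ lets these lines travel by $b$ and all other vertices by $a$.

Suppose that a plane contains $l<k$ lines of $X$. Every $M$ steps, a path in that plane returns to its line, displaced by $(l-k)t$. The plane therefore splits into $k-l$ paths running from height $-\infty$ to $+\infty$. We call them *strands*. Translation by $t$ permutes them cyclically. All states that we use will have fewer than $k$ lines in each plane.

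A *move* by $s\in S\setminus\{a,b\}$ translates one walker's line by $s-a$. To realize the move, choose a vertex $x$ on the old line. The walker descends that line in steps $t$ as far as $x$, jumps to $x+s-a$, and continues in steps $t$. The vertex $x$ travels by $s$, the other vertices on the walkers' routes travel by $b$, and all remaining vertices travel by $a$. This is a permutation of $\Gamma$. It agrees with the old state far above $x$, and with the new state far below.

The move is *safe* if every orbit of this permutation runs from height $-\infty$ to $+\infty$. It then gives a bijection between the strands of the two states. This bijection depends only on $x$ modulo $k!\,t$.

*Sliding* the move from $x$ to $x+t$ changes the setting of the switch with tails $x$, $x+t$, and $x+s-a$, exactly as in Section 4. If these tails lie on three different paths, the bijection changes by a 3-cycle. Otherwise it is unchanged, because sliding a safe move creates no finite cycle.

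We realize a sequence of safe moves at decreasing, widely separated heights. For a sequence from $X$ to $X$, let $\mathcal P$ be the set of strand permutations arising from all such placements. The sequence *mixes* if $\mathcal P^{-1}\mathcal P$ generates a group containing every even permutation. We will use the standard fact that 3-cycles generate the alternating group when their supports form a connected hypergraph on the whole set.

**Lemma 6.2.** *Suppose that there is a state $X$ from which, using only safe moves:*

1. *every translate of $X$ can be reached;*
2. *for each word $s_1\cdots s_m$ over $S\setminus\{a,b\}$ with $\sum_i(s_i-a)\in\langle t\rangle$, some walker can follow that word while the others stay fixed;*
3. *some sequence returning to $X$ mixes.*

*Then $D\langle S\rangle$ is Hamiltonian when $N$ is sufficiently large.*

**Proof.** Let $w$ be the number of strands, let $\mathcal P$ belong to the mixing sequence, and fix $g\in\mathcal P$. The set $\mathcal P^{w!}$ contains $g^{-1}\mathcal P$, and in particular the identity. Hence $(w!)^2$ repetitions of the sequence can realize every even permutation.

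Follow these repetitions by a sequence from $X$ to $X-\nu$. The total number of moves is bounded in terms of $(\Gamma,S)$. For large $N$, we can place them in one period and repeat them under translation by $\nu$. This gives a cycle cover $\pi$ of $G$, whose cycles correspond to those of the resulting permutation of strands.

We next make $\pi$ even. The nontrivial cycles of $\rho(x)=\pi(x)-a$ are the images of the walkers' routes, one for each orbit of $\nu$ on the layers. Inserting a word from condition 2, with $\sum_i(s_i-a)=yt$, changes the length of one of these cycles by $m-y$. If $m-y$ is odd for some word, we can therefore choose the parity of $\pi$.

Otherwise, sending each $s-a$ with $s\ne a$ to 1 defines a homomorphism $\phi:L\to\mathbb Z_2$. (To reduce an arbitrary relation to a word, add multiples of $2W$ to the coefficients of the $s-a$ with $s\ne b$, and adjust the coefficient of $t$.) Write $L\cap\langle\nu\rangle=\langle e'\nu\rangle$. The group $L/\langle e'\nu\rangle$ has odd order, so $\phi(e'\nu)=1$. The steps around each nontrivial cycle of $\rho$ sum to $-e'\nu$ in $\Gamma$. Thus all these cycles have odd length, and $\pi$ is already even.

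Start with a placement in which the repetitions realize the identity and $\pi$ is even. The strand permutation has an odd number of cycles, so it has the same sign as a $w$-cycle. Changing the placement of the repetitions turns it into a $w$-cycle. □

### 6.3. Several planes

Suppose that $\Gamma\ne\langle a,b\rangle$. Since $S$ is reduced, every move takes a walker to a different plane.

First consider a triple with $\eta(b)<0$ for which $a$ and $b$ generate a proper subgroup $H$ of $G$. Its index $r$ is at least 3. The vector $(M-k,k)$ is positive. It is primitive in the relation lattice of $a,b$ in $G$, because $F$ embeds in $G$. Use Section 4 with
$$\mu=k/|H|,\qquad\beta=(M-k)/|H|,\qquad s_1=\dots=s_r=c.$$
Then $|C_1|=M$. The step counts of any ring are a multiple of $(M-k,k)$, so $C_1$ is one ring.

Take the $\ell_j$ equal. Their sum is prescribed only modulo 1, and condition 2 of Definition 4.1 lets it range over an interval of length $r(1-3\tau)$. This exceeds 2 for large $N$. Increasing the sum by 1 changes $U$ by the odd number $|H|$, so we can make $\pi$ even. Lemma 4.3(a) gives a tour.

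In the remaining cases, we claim that
$$k>M\quad\text{or}\quad\lceil M/W\rceil+1<k.\tag{6}$$
If $\eta(b)>0$, then $k>M$. If $\eta(b)=0$, then $k=M$ is the order of $b$, which is at least 3. If $\eta(b)<0$, then $0<M-k\le k$, and (5) gives $k\ge5$, with $k\ge15$ if $M=2k$. In the last two cases $M\le3(k-2)$, which proves (6).

Choose $X$ with at most $l=\lceil M/W\rceil$ walkers in each plane. By (6), any state with at most $l+1$ walkers per plane has a strand in every plane. A move between two such states is safe. A path changes plane at most once, and within a plane it gains height every $M$ steps.

A single walker can reach every line of its layer, and it can move freely from $X$. This gives condition 2 of Lemma 6.2. For condition 1, send the walkers to their target lines one at a time. Whenever a walker's final arrival leaves $l+1$ walkers in a plane, that plane contains a walker not yet sent, and we send it next. No plane ever holds more than $l+1$ walkers.

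For condition 3, let one walker visit every plane and return. Just below a move at $x$, the tails $x$ and $x+t$ lie on consecutive strands of the walker's old plane. These are distinct, since that plane has one more strand below the move than above it. The third tail lies on a strand of the new plane.

Sliding this move therefore gives 3-cycles linking all strands of the two planes. Each plane keeps a nonempty set of strands between the moves that involve it, and the moves connect all planes. So the 3-cycles link all strands, and the sequence mixes. Lemma 6.2 applies.

### 6.4. One plane

Now suppose that $\Gamma=\langle a,b\rangle$, so that $S=\{a,b,c\}$. Number the line $ia+\langle t\rangle$ by $i\in\mathbb Z_M$, and write
$$c-a=da+jt,\qquad0<d<M.$$
A move adds $d$ to a line's number. Thus $e=\gcd(d,M)$ and $M=eW$.

Every state has $w=k-e\ge k/3$ strands. By (5), $k\ge3$. Also $w\ge2$, since $w=1$ would force $k=M-k=3$.

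Put $j'=k-j$. Comparing heights gives
$$dq\le j\le dq+1,\qquad(M-d)q-1\le j'\le(M-d)q.\tag{7}$$
The lower bound on $j'$ is attained only when $\eta(c)=\eta(b)$.

In particular, $j\ge1$ and $j'\ge0$. If $j'=0$, then $c\in\langle a\rangle$, and heights force $c=-a$. If $j'=1$, then $c=ia-b$, and heights together with (4) force $i\in\{-1,0,1\}$. All these triples are special, so $j'\ge2$.

*The effect of one move.* Translate the move to $x=0$. Let $u$ be the number of walkers on lines $1,\dots,d-1$, and put $\Delta=j-1-u$. After $M$ steps, the vertex $zt$ returns to line 0 at $f(z)t$. Counting $b$-steps gives
$$f(z)=\begin{cases}\Delta-w,&z=0,\\z-w-1,&1\le z\le\Delta,\\z-w+1,&\Delta\le z\le-1,\\z-w,&\text{otherwise.}\end{cases}$$
As $f(z)<z$ for $z\ne0$, the move is unsafe only if 0 is periodic. In particular,
$$\text{a move with }\Delta\le2w\text{ is safe unless }\Delta=w.\tag{8}$$

The strands are indexed by residues modulo $w$, and sliding conjugates their bijection by $z\mapsto z+1$. Suppose that the bijection of a safe move is not a rotation. Then sliding changes it, necessarily by a 3-cycle.

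Two strands of this 3-cycle are consecutive. Indeed, $0$ and $1$ lie on different paths, so their backward orbits under $f$ avoid the jump at 0 and remain adjacent. The translates of the 3-cycle therefore link all residues. Hence any closed sequence of safe moves containing such a move mixes.

When $w=2$, mixing is automatic. When $w\ge3$, the bijection is not a rotation if
$$\Delta=-1,\qquad1\le\Delta\le w-2,\qquad\text{or}\qquad\Delta=2w-1.\tag{9}$$
In the first two cases, it cyclically permutes $|\Delta|+1$ residues and fixes the others. In the third, it sends $0\mapsto-1$, $1\mapsto-2$, and $z\mapsto z-2$ for all other residues.

It remains to supply the sequences required by Lemma 6.2.

*Case 1: $j'\ge e$.* Every move has $\Delta\le j-1\le w-1$, and is safe. Conditions 1 and 2 hold for any $X$, and every move belongs to a closed sequence from $X$. Assume that $w\ge3$.

If $e\ge2$, each other layer has lines on both sides of $d$. So both $u=0$ and $u=1$ occur, and one of $\Delta=j-1$ and $\Delta=j-2$ satisfies (9).

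If $e=1$, then $\Delta=j-1=w-j'$ satisfies (9) unless $j=1$. In that event $c=da+b$ and $dq\le1$. The value $d=1$ gives a special triple. The value $d=2$ gives $M=2k$, contradicting $e=1$.

*Case 2: $2\le j'\le e-1$.* By (7) and (4), $M-d=e$. A move thus lowers a walker's line number by $e$. Let $u'$ count the walkers on the $e-1$ lines that it passes over. Then $\Delta=w-j'+u'$. From (7) and $W\ge3$,
$$j'\le eq\le e(3q-1)\le w,\qquad e-1-j'\le e/2\le w.$$
By (8), the move is safe unless $u'=j'$. Take $X=\{1,\dots,e\}$.

Suppose first that $j'<e-1$. The walker on line $e$ can move any number of times, since its moves have $u'\in\{0,e-1\}$. This gives condition 2. Its first move takes $X$ to $X-1$, and iterating gives condition 1.

A move with $u'=0$ has $\Delta=w-j'$, which satisfies (9) unless $j'=w$. If $j'=w$, the displayed inequalities force $e=2w$, and a move with $u'=e-1$ has $\Delta=2w-1$. Both kinds of move occur as this walker returns to its line. This gives condition 3.

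Finally, suppose that $j'=e-1$, so that $e\ge3$. A walker can move freely whenever the other walkers do not occupy consecutive lines. The walker on line 2 therefore gives condition 2.

To pass from $X$ to $X-1$, first move the walker on line 1 once. Next move the walker on line $e$ once. Then move the first walker $W-1$ more times. The first two moves have $u'=0$ and $u'=e-2$. During the remaining moves, the other walkers occupy $\{0,2,\dots,e-1\}$. All these moves are safe, which gives condition 1.

Here $j'<w$, since equality would force $e=2w=2(e-1)$. So the first of these moves satisfies (9). Repeating the shift $M$ times gives condition 3.

Lemma 6.2 applies in both cases. This completes the proof of Proposition 6.1. □

## 7. The two-class and bottleneck TSP

**Proof (of Theorem 1.1).** By Section 2, we may assume that $S$ is reduced. Proposition 3.1 handles special triples. Every other reduced set is wide or narrow, and is handled by Proposition 5.2 or Proposition 6.1. □

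At large odd orders, the symmetric two-class formula [1, Theorem 4.1] therefore holds without symmetry, apart from Rankin's exceptions.

**Corollary 7.1.** *Let $n\ge n_0$ be odd, and consider an asymmetric circulant instance with all costs in $\{1,2\}$. Put $S=\{s:c_s=1\}$ and $g=\gcd(n,S)$. The optimal value is*
$$\begin{cases}n+g,&g>1,\\n+1,&g=1,\ |S|=2,\text{ and }S\text{ fails the criterion of Proposition 2.1},\\n,&\text{otherwise.}\end{cases}$$

**Proof.** The digraph $D\langle S\rangle$ has $g$ components, each with a greedy path. Joining these paths cyclically gives a tour of cost at most $n+g$. If $g>1$, every tour leaves every component by an expensive arc, so this is optimal. If $g=1$, the value is $n$ exactly when $D\langle S\rangle$ is Hamiltonian. That is immediate for $|S|=1$, and is otherwise decided by Proposition 2.1 and Theorem 1.1. □

The bottleneck problem asks for a tour whose most expensive arc is as cheap as possible.

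**Corollary 7.2.** *Let $n\ge n_0$ be odd, and order the lengths of an asymmetric circulant instance so that $c_{s_1}\le c_{s_2}\le\cdots$. Let $i$ be the least index with $\gcd(n,s_1,\dots,s_i)=1$. The optimal bottleneck value is $c_{s_i}$, unless $i=2$ and $\{s_1,s_2\}$ fails the criterion of Proposition 2.1. In that case it is $c_{s_3}$.*

**Proof.** The value is $c_{s_j}$ for the least $j$ such that $D\langle\{s_1,\dots,s_j\}\rangle$ is Hamiltonian. Apply Proposition 2.1 and Theorem 1.1. □
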